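# Finding driver pathways in cancer: exact sample thresholds in two generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Vandin, Upfal and Raphael introduced two generative models, D>P and D=P, for one driver pathway of $k$ genes hidden among $n$ genes with passenger mutation probability $q$. They showed that, when passenger mutations are rare, $O(k^4\ln n)$ patients make the pathway the $k$-set of maximum coverage–exclusivity weight.

**Results:** We reduce this bound to $O(k\ln n)$ and determine the exact leading constant. Above an explicit threshold the pathway is, with high probability, the unique set of maximum weight. Below it, another set is heavier. We also determine the exact threshold for arbitrary algorithms, and attain it with a logarithmic weight that needs no outside estimate of $q$. The thresholds hold for fixed $k$ and $q$, and for growing $k=n^{\theta+o(1)}$ with $0\le\theta<1$ and $kq\to\lambda\in(0,\infty)$. In the D=P model they require $kq$ to stay bounded away from 1. For growing $k$ in the D>P model, a nearly linear time algorithm comes within a factor 2 of the optimal threshold, and attains it when $\lambda\le 1/4$ and $\theta\ge1/2$.

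**Conclusions:** The choice of weight matters. For growing $k$ and large $\lambda$ in the D=P model, the standard weight needs $\Theta(\lambda e^{2\lambda})\,k\ln n$ patients, while $O(\lambda^2)\,k\ln n$ are enough.

**Keywords:** Driver pathways, Mutual exclusivity, Sample complexity, Sharp thresholds, Generative models

## Background

Different patients with the same cancer often carry driver mutations in different genes of one pathway. Such a pathway appears in sequencing data as a set of genes that covers most patients with little overlap. Vandin, Upfal and Raphael [1] measured this pattern by the weight
$$W(M)=2|\Gamma(M)|-\sum_{g\in M}|\Gamma(g)|,$$
where $\Gamma(M)$ is the set of patients with a mutation in the gene set $M$.

In [2] they asked how many patients make the pathway the heaviest set of its size $k$. For failure probability $n^{-\varepsilon}$, their sufficient conditions on the number $m$ of patients are
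$$m\ge 8k^3(k+\varepsilon)\ln n\qquad\text{and}\qquad m\ge\frac{k^3(k+\varepsilon)}{2(1-q)^{2k+2}}\Big(\frac{k-1}{k}\Big)^{2k}\ln n .$$
The first is for the D>P model with $q\le 1/(4k)$, and the second is for the D=P model. The same authors later used learning theory to bound, from above and below, the sample complexity of identifying mutually exclusive gene sets [3]. Likelihood methods for related models appear in [4,5]. To our knowledge, no exact threshold is known for the models of [2], in which passenger mutations also hit the pathway.

Exact thresholds are known in group testing, where each row of a random matrix comes with an observed outcome [6-8]. We borrow three ideas from that work: treating near and far competitors separately, proving lower bounds by exchanging two atypical items [7,8], and refining an approximate solution with the help of an expansion property [8]. Lovig and Zadik [9] study the related problem of maximum coverage in a random set system. Our formulas involve versions of the generalized mutual information of mismatched decoding (see [10]) and of the Chernoff–Hellinger divergence [11].

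### Our contribution

We first replace the two bounds of [2] by $14k\ln(2kn/\delta)$ and $1.2\,k^2q(1-q)^{-2k}\ln(2kn/\delta)$, under the same hypotheses and for failure probability $\delta$ (Theorem 1). In the D>P model with $q\le1/(4k)$, the greedy algorithm of [2] also needs only $O(k\ln(n/\delta))$ patients (Theorem 2).

Our main result, Theorem 3, gives the constant $c(w)$ at which maximizing $W$ changes from failure to success when $m\sim c\,k\ln n$. It holds in both models, in the two asymptotic regimes defined below, and for a general class of weights. Counting arguments cannot give the failure half, because $W$ can fail on data that determine the pathway. We instead plant a second, heavier set, and show that planting it changes only $o(m)$ patients.

In the same regimes, Theorem 4 gives the threshold $c^*$ for arbitrary algorithms. It is attained by exhaustive search. For the D>P model with growing $k$, Theorem 5 gives a fast algorithm that succeeds above a constant of at most $2c^*$. Throughout, there is one pathway and $k$ is known.

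## Methods

### Stochastic models and weight functions

The mutation matrix $A\in\{0,1\}^{m\times n}$ has independent rows (patients). The pathway $\mathcal D$ is a set of $k\ge2$ columns, called *drivers*. The other columns are *passengers*. In each row, one uniformly chosen driver is set to 1. Independently, each other driver is 1 with probability $r$, and each passenger is 1 with probability $q\in(0,1)$.

* In the **D>P model**, $r=q$.
* In the **D=P model**, $q\ge1/k$ and $r=(kq-1)/(k-1)$.

A driver is mutated with probability $p=r+(1-r)/k$. We have $r\le q\le p$, and $p=q$ in the D=P model.

Let $S_i(T)=\sum_{g\in T}A_{ig}$. Any $s$ given drivers are all mutated with probability $r^s+\frac sk r^{s-1}(1-r)\le p^s$. Hence, for every gene set $T$ and every $z\ge1$,
$$\Pr[S_i(T)\ge s]\le\frac{(|T|p)^s}{s!},\qquad \mathbf E\,z^{S_i(T)}\le e^{|T|p(z-1)}.\tag{1}$$

A *score* is a function $f:\{0,1,\dots\}\to\mathbb R$ whose differences $\partial f(s)=f(s+1)-f(s)$ satisfy $|\partial f|\le L$ for some constant $L$. It defines the weight
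$$W_f(M)=\sum_{i=1}^m f(S_i(M)).$$
Thus $W=W_w$ for $w(s)=2\cdot\mathbf 1[s>0]-s$. Weights are maximized over sets of $k$ genes.

A set at *distance* $j$ has the form $M=(\mathcal D\setminus R)\cup B$, with $j$ drivers in $R$ and $j$ passengers in $B$. For one row we write $U,V,Z$ for the numbers of mutations in $\mathcal D\setminus R$, $R$ and $B$. We put $S=U+V\ge1$ and $\alpha=j/k$.

### Asymptotic regimes

In asymptotic statements $n\to\infty$ and $m/(k\ln n)\to c\in(0,\infty)$, and "w.h.p." means with probability tending to 1. We consider two regimes.

* **(F)** $k$ and $q$ are fixed, and $r>0$. Put $\theta=0$, $\lambda=kq$ and $\mathcal A=\{1/k,2/k,\dots,1\}$.
* **(G)** $k\to\infty$, $\ln k/\ln n\to\theta\in[0,1)$, $kq\to\lambda<\infty$ and $kr\to\mu>0$. Put $\mathcal A=(0,1]$. Here $\mu=\lambda$ in the D>P model and $\mu=\lambda-1$ in the D=P model.

In (G), thresholds are defined through the limit law of $(S,U,Z)$ as $j/k\to\alpha$:
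$$S=1+\mathrm{Poi}(\mu),\qquad U\mid S\sim\mathrm{Bin}(S,1-\alpha),\qquad Z\sim\mathrm{Poi}(\alpha\lambda)\text{ independently}.$$
By (1), each exponential moment of these counts is bounded uniformly in $n$. This justifies passing to the limit in the expectations below. In both regimes $2^k=e^{o(m)}$ and $n^k=e^{O(m)}$.

We use three standard facts. Here KL is the Kullback–Leibler divergence.

**Fact 1.** *If $Y_1,\dots,Y_m$ are i.i.d. and $\mathbf Ee^{|Y_1|}\le C$, then $\mathbf Ee^{s(Y_1-\mathbf EY_1)}\le e^{C's^2}$ for $|s|\le s_0$, where $C',s_0>0$ depend only on $C$. In particular, for fixed $\epsilon>0$ the average is within $\epsilon$ of its mean with probability $1-e^{-\Omega(m)}$.*

**Fact 2** (a form of Han's inequality [12]). *Let $P$ be an exchangeable law and $Q$ an i.i.d. law on $\{0,1\}^j$. The divergence between their marginals on $s$ coordinates is at most $\frac sj\mathrm{KL}(P\|Q)$.*

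**Fact 3** (Marton [13]). *Let $Q$ be a product law on $\Omega^m$, with $\Omega$ finite. Any law $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(P\|Q)/2}$.*

## Results

### Finding driver pathways with $O(k\ln n)$ patients

We start with bounds that hold for all $n$ and $k$.

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, the set $\mathcal D$ is the unique maximizer of $W$ in each of the following cases:*

*(a) the D>P model, with $q\le1/(4k)$ and $m\ge14k\ln(2kn/\delta)$;*

*(b) the D=P model, with $m\ge1.2\,k^2q(1-q)^{-2k}\ln(2kn/\delta)$.*

*Proof.* For $M$ at distance $j$, one row contributes $Y=2\cdot\mathbf 1[U=Z=0]-V+Z$ to $W(\mathcal D)-W(M)$. Let $b=(1-q)^k$. The event $U=Z=0$ has probability $\alpha(1-r)^{k-j}(1-q)^j\ge\alpha b$, and it implies $V\ge1$. Hence, for $z\ge1$,
$$\mathbf Ez^{-Y}\le \mathbf Ez^V\,\mathbf Ez^{-Z}-\alpha b\,(z-z^{-1}).$$
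Also $\mathbf Ez^{-Z}\le e^{jq(1/z-1)}$.

In case (a), $b\ge3/4$ and $\mathbf Ez^V\le(1+\alpha(z-1))e^{jq(z-1)}$. Taking $z=4/3$ gives
$$\mathbf Ez^{-Y}\le(1+\alpha/3)e^{\alpha/48}-7\alpha/16\le1-\alpha/14 .$$
The last inequality holds at $\alpha=0$ and $\alpha=1$, and between them by convexity.

In case (b), $kq\ge1$ and $b\le1/e$. Take $z=e^t$ with $t=b/(kq)\le1/e$, so that $z+z^{-1}-2\le1.02t^2$ and $z-z^{-1}\ge2t$. Using (1), and $e^x\le1+1.08x$ on $[0,0.14]$, we get
$$\mathbf Ez^{-Y}\le e^{1.02\alpha bt}-2\alpha bt\le1-\alpha bt/1.2 .$$

In both cases Markov's inequality gives $\Pr[W(M)\ge W(\mathcal D)]\le(\delta/(2kn))^j$. There are at most $(kn)^j$ sets at distance $j$, and $\sum_{j\ge1}(\delta/2)^j\le\delta$. □

For $k=20$, $n=10^4$ and $\delta=0.01$, part (a) asks for 4902 patients. The bound of [2] asks for about $1.2\times10^7$.

The algorithm `GreedyWeight` of [2] starts from a list $g_1,\dots,g_k$ of distinct genes, chosen independently of $A$. For $s=1,\dots,k$, it replaces $g_s$ by the best gene outside the current set if this increases $W$.

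**Theorem 2.** *There is an absolute constant $C$ such that, in the D>P model with $q\le1/(4k)$ and $m\ge Ck\ln(n/\delta)$, `GreedyWeight` returns $\mathcal D$ with probability at least $1-\delta$.*

*Proof.* Consider the sets $T=(\mathcal D\setminus R)\cup B$, where $R\subseteq\mathcal D$, $|R|=j\ge1$, and $B$ consists of the last $j-1$ passengers of the initial list. There are at most $k^j$ such sets for each $j$.

Define $U,V,Z$ as before. One row contributes to $\sum_{d\in R}[W(T\cup d)-W(T)]$ the amount $Y=V$ if $U=Z=0$, and $Y=-V$ otherwise. We have $\Pr[U=Z=0]=\alpha(1-q)^{k-1}\ge\alpha e^{-1/4}$ and $kp\le5/4$. So (1) gives
$$\mathbf Ee^{-tY}\le \exp\big(\tfrac54\alpha(e^t-1)\big)-2\alpha e^{-1/4}\sinh t .$$
At $\alpha=1$, the derivative of the right side at $t=0$ is $\frac54-2e^{-1/4}<-0.3$. By convexity in $\alpha$, a small absolute constant $t>0$ gives $\mathbf Ee^{-tY}\le1-0.3t\alpha$ for all $\alpha$. The sum of the $j$ gains therefore exceeds $0.28jm/k$, except with probability $e^{-0.02tjm/k}$.

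Adding a passenger $g$ to any set gains at most $|\Gamma(g)|$. This is below $0.28m/k$, except with probability $e^{-\Omega(m/k)}$. For large $C$, a union bound shows that with probability at least $1-\delta$, every best addition to every such $T$ is a driver.

Suppose the first $s-1$ steps left drivers in their positions. Removing $g_s$ then leaves a set $T$ of the above form, so step $s$ also leaves a driver. After $k$ steps the set is $\mathcal D$. □

### Finding the exact threshold of a weight function

Two kinds of sets compete with $\mathcal D$. For sets at distance $\alpha k$, define
$$\psi_t(u)=\ln\mathbf Ee^{tf(u+Z)},\qquad I_f(\alpha,t)=t\,\mathbf Ef(S)-\mathbf E\psi_t(U),\qquad I_f(\alpha)=\sup_{t\ge0}I_f(\alpha,t),$$
$$c_{\rm far}(f)=(1-\theta)\sup_{\alpha\in\mathcal A}\frac{\alpha}{I_f(\alpha)} .$$

In (G) there are also sets at distance $o(k)$. For $s\ge0$ put
$$\nu_0(s)=\lambda\Pr[S=s],\qquad \nu_1(s)=(s+1)\Pr[S=s+1].$$
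The probability that a gene $x$ is mutated in row $i$ while $S_i(\mathcal D\setminus x)=s$ is $(\nu_0(s)+o(1))/k$ for a passenger, and $(\nu_1(s)+o(1))/k$ for a driver. For $a\in\{0,1\}$ let $\Psi_a(t)=\sum_s\nu_a(s)(e^{t\partial f(s)}-1)$, and define
$$J_0(\tau)=\sup_{t\ge0}\,[t\tau-\Psi_0(t)],\qquad J_1(\tau)=\sup_{t\ge0}\,[-t\tau-\Psi_1(-t)],$$
$$c_{\rm near}(f)=\inf\{c>0:\ cJ_0(\tau)>1\text{ and }cJ_1(\tau)>\theta\text{ for some }\tau\in\mathbb R\}.$$
Both $J_0$ and $J_1$ are convex and lower semicontinuous. Moreover $J_0(\tau)>0$ exactly when $\tau>\Psi_0'(0)$, and $J_1(\tau)>0$ exactly when $\tau<\Psi_1'(0)$.

In (F) put $c_{\rm near}(f)=0$. With the conventions $1/0=\inf\emptyset=\infty$, we will show that the threshold is
$$c(f)=\max\{c_{\rm far}(f),\,c_{\rm near}(f)\}.$$
The first three lemmas rule out competitors above $c(f)$.

**Lemma 1.** *Let $f$ be a score, possibly with $f(0)$ replaced by $-\infty$, and let $\eta>0$. Suppose that for each $\alpha\in\mathcal A\cap[\eta,1]$, some $t>0$ has $cI_f(\alpha,t)>(1-\theta)\alpha$. Then for some $\gamma>0$, w.h.p. $W_f(M)\le W_f(\mathcal D)-\gamma m$ for all $M$ at distance at least $\eta k$.*

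*Proof.* By continuity in $\alpha$ and compactness, there are $\epsilon>0$ and finitely many values of $t$ such that, for each $\alpha$, one of them has $I_f(\alpha,t)\ge(1-\theta)\alpha/c+3\epsilon$. Choose $\gamma$ with $t\gamma\le\epsilon$ for all these values.

Given $R$ of size $j=\alpha k\ge\eta k$, take the corresponding $t$ and put
$$Y_i=tf(S_i(\mathcal D))-\psi_t(S_i(\mathcal D\setminus R)),$$
with $\psi_t$ computed from $Z\sim\mathrm{Bin}(j,q)$. Since $S\ge1$ and $\Pr[Z=1]$ is bounded below, $|Y_i|=O(1+S_i(\mathcal D))$, even if $f(0)=-\infty$. Also $\mathbf EY_i=I_f(\alpha,t)+o(1)$, uniformly in $j$. By Fact 1, w.h.p. $\sum_iY_i\ge m(I_f(\alpha,t)-\epsilon)$ for all of the at most $2^k$ sets $R$.

Condition on driver columns with this property. For each $B$, Markov's inequality gives
$$\Pr[W_f(M)>W_f(\mathcal D)-\gamma m]\le e^{t\gamma m-\sum_iY_i}\le e^{-(1-\theta)\alpha m/c-\epsilon m}.$$
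There are $\binom kj\binom{n-k}j=e^{(1-\theta)\alpha m/c+o(m)}$ sets at distance $j$. A union bound completes the proof. □

For nearby sets we need to know that few patients have two mutations in any small gene set. Let $X(T)=\sum_iS_i(T)\,\mathbf 1[S_i(T)\ge2]$.

**Lemma 2.** *In (G) there is $\eta_0>0$ such that, for any sequence $\eta=\eta_n\in(0,\eta_0]$, w.h.p. every gene set $T$ with $|T|\le\eta k$ satisfies $X(T)\le16|T|\ln n/\ln(1/\eta)$.*

*Proof.* Let $z=\eta^{-1/4}$ and $x=|T|pz$. Then $x=O(\eta^{3/4})$ and $mx^2=O(\eta^{1/2})|T|\ln n$. For small $\eta_0$, (1) gives
$$\mathbf Ez^{X(T)}\le\Big(1+\sum_{s\ge2}\frac{x^s}{s!}\Big)^m\le e^{mx^2}\le n^{|T|}.$$
So $T$ violates the bound with probability at most $n^{-3|T|}$. Sum over all nonempty $T$. □

The *gain* of a gene $x$ at a set $M$ is
$$G_x(M)=W_f(M\cup x)-W_f(M\setminus x)=\sum_iA_{ix}\,\partial f(S_i(M\setminus x)).$$

**Lemma 3.** *In (G), let $f$ be a score and $c>c_{\rm near}(f)$. There are $\gamma,\eta>0$ such that w.h.p.:*

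*(i) $G_d(\mathcal D)-G_g(\mathcal D)\ge2\gamma\ln n$ for every driver $d$ and every passenger $g$;*

*(ii) $W_f(M)\le W_f(\mathcal D)-\gamma j\ln n$ for every $M$ at distance $j\le\eta k$.*

*Proof.* By lower semicontinuity there are $\tau_0<\tau_1$ with $cJ_0(\tau_0)>1$ and $cJ_1(\tau_1)>\theta$. Since rows are independent, for fixed real $t$ we have
$$\mathbf Ee^{tG_x(\mathcal D)}\le\exp\big(\tfrac mk(\Psi_a(t)+o(1))\big),$$
with $a=0$ for a passenger and $a=1$ for a driver. Thus, for some $\epsilon>0$ and all large $n$,
$$\Pr[G_g(\mathcal D)\ge\tau_0m/k]\le n^{-1-\epsilon},\qquad\Pr[G_d(\mathcal D)\le\tau_1m/k]\le n^{-\theta-\epsilon}.$$
A union bound gives (i).

Next, we have
$$\Big|W_f(\mathcal D)-W_f(M)-\sum_{d\in R}G_d(\mathcal D)+\sum_{g\in B}G_g(\mathcal D)\Big|\le2L\,X(R\cup B).$$
Indeed, a row with $S_i(R\cup B)\le1$ contributes zero to the left side, and any other row contributes at most $2LS_i(R\cup B)$. For a small constant $\eta$, Lemma 2 bounds the right side by $\gamma j\ln n$. This gives (ii). □

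The next two lemmas produce competitors below the threshold. The estimate of the divergence in the first is a soft-covering argument, in the spirit of Wyner [14].

**Lemma 4.** *Let $f$ be a score with $f(1)\ne f(2)$, and let $c<c_{\rm far}(f)$. Then w.h.p. some $k$-set $M$ has $W_f(M)>W_f(\mathcal D)$.*

*Proof.* **Choosing a tilt.** Fix $\alpha\in\mathcal A$ with $cI_f(\alpha)<(1-\theta)\alpha$, and let $\phi(t)=\mathbf E\psi_t(U)$. The support of $V$ lies in that of $Z$. For some $u\in\{0,1\}$, both $(U,S)=(u,1)$ and $(U,S)=(u,2)$ have positive probability. Since $f(1)\ne f(2)$, the smooth function $\phi$ is strictly convex, and
$$\lim_{t\to\infty}\phi'(t)=\mathbf E\sup_{z\in\operatorname{supp}Z}f(U+z)>\mathbf Ef(S).$$
Hence $I_f(\alpha)$ is attained at some $t_0\ge0$. There, $\phi'(t_0)\ge\mathbf Ef(S)$ and $t_0\phi'(t_0)-\phi(t_0)=I_f(\alpha)$. Choose $t$ slightly above $t_0$, so that
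$$\phi'(t)>\mathbf Ef(S),\qquad\sigma:=t\phi'(t)-\phi(t)<(1-\theta)\alpha/c.\tag{2}$$

**Planting a competitor.** Fix $R\subseteq\mathcal D$ of size $j=\lceil\alpha k\rceil$. Fix $j$ disjoint blocks of $b=\lfloor(n-k)/j\rfloor$ passengers each. Form $B$ by choosing one uniform gene from each block, and let $M=(\mathcal D\setminus R)\cup B$.

Let $Q$ be the law of $A$. Given $B$, draw a matrix $A'$ whose density with respect to $Q$ is
$$\Phi_B=\prod_i\exp\big(tf(S_i(M))-\psi_t(S_i(\mathcal D\setminus R))\big),$$
with $\psi_t$ computed from $Z\sim\mathrm{Bin}(j,q)$. This changes only the conditional law of the columns $B$ given the driver columns. Given $B$, the rows of $A'$ are i.i.d., and their counts in $\mathcal D\cup B$ still have bounded exponential moments. Hence w.h.p. the weight of $M$ in $A'$ is $m(\phi'(t)+o(1))$. Also, by (2), for large $n$,
$$\mathbf E\ln\Phi_B(A')=m(\sigma+o(1))\le j\ln b.$$

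**Bounding the divergence.** Let $P$ be the law of $A'$ averaged over $B$. Its density is $b^{-j}\sum_{B'}\Phi_{B'}$. For $T\subseteq B$, let $\Phi_T$ be the $Q$-expectation of $\Phi_B$ given the columns $\mathcal D\cup T$.

Condition on $B$ and on the columns $\mathcal D\cup B$ of $A'$. If $B'\cap B=T$, the conditional expectation of $\Phi_{B'}$ is $\Phi_T$. There are at most $b^{j-|T|}$ such sets $B'$. With all densities evaluated at $A'$, Jensen's inequality gives
$$\mathrm{KL}(P\|Q)\le\mathbf E\ln\sum_{T\subseteq B}b^{-|T|}\Phi_T .$$
Apply Fact 2 in each row, conditionally on its driver entries. This gives $\mathbf E\ln\Phi_T\le\frac{|T|}j\mathbf E\ln\Phi_B\le|T|\ln b$. Therefore
$$\mathrm{KL}(P\|Q)\le j\ln2+\mathbf E\max_{T\subseteq B}\big(\ln\Phi_T-\mathbf E\ln\Phi_T\big).$$
Given $B$, each $\ln\Phi_T$ is a sum of $m$ i.i.d. terms of absolute value $O(1+S_i(B))$. By Fact 1, the expected maximum is at most $(j\ln2)/s+C'sm$ for every small fixed $s>0$. As $j=o(m)$, we conclude that $\mathrm{KL}(P\|Q)=o(m)$.

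**Returning to the true matrix.** By Fact 3, we can couple $(A',B)$ with $A\sim Q$ so that the set $\mathcal I$ of differing rows has $\mathbf E|\mathcal I|=o(m)$. The weights of $M$ in $A$ and $A'$ differ by at most
$$L\sum_{i\in\mathcal I}S_i'(M)+L\sum_{i\in\mathcal I}S_i(M),$$
where $S_i'$ counts mutations in $A'$. The first sum has expectation $o(m)$ by the Cauchy–Schwarz inequality.

For the second sum, choose $\delta_n\to0$ with $|\mathcal I|\le\delta_nm$ w.h.p., and fix $\epsilon>0$. By (1), for any constant $s>0$, a fixed $k$-set has $\epsilon m$ or more mutations in a fixed set of at most $\delta_nm$ rows with probability at most $e^{-s\epsilon m+o(m)}$. There are at most $n^k2^m=e^{O(m)}$ such pairs of sets. Taking $s$ large shows that the second sum is also $o(m)$ in probability.

So w.h.p. $M$ has weight $m(\phi'(t)+o(1))$ in $A$, while $\mathcal D$ has weight $m(\mathbf Ef(S)+o(1))$. The lemma follows from (2). □

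For a nonnegative sequence $x=(x_s)_{s\ge0}$, let
$$H(x\|\nu)=\sum_s\Big(x_s\ln\frac{x_s}{\nu(s)}-x_s+\nu(s)\Big).$$
We say that a gene $g$ has *profile* $x$ if, for each $s$, it is mutated in exactly $\lfloor x_sm/k\rfloor$ of the rows with $S_i(\mathcal D\setminus g)=s$.

**Lemma 5.** *In (G) with $\theta>0$, let $x,y$ be finitely supported, with $cH(x\|\nu_1)<\theta$ and $cH(y\|\nu_0)<1$. Then w.h.p. there are a driver $d$ with profile $x$ and $n^{\Omega(1)}$ passengers $g$ with profile $y$ and $\Gamma(g)\cap\Gamma(d)=\emptyset$.*

*Proof.* Fix $R\subseteq\mathcal D$ of size $\lfloor k/\ln n\rfloor=n^{\theta+o(1)}$. For $d\in R$, let $E_d$ be the event that $d$ has profile $x$ and shares no mutated row with another gene of $R$. Let $p_s$ be the probability that a row has $A_{id}=1$, $S_i(R\setminus d)=0$ and $S_i(\mathcal D\setminus d)=s$. Since $|R|=o(k)$, we have $kp_s\to\nu_1(s)$. Also $kp\to1+\mu=\sum_s\nu_1(s)$.

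Put $a_s=\lfloor x_sm/k\rfloor$ and $a=\sum_sa_s=O(\ln n)$. Stirling's formula gives
$$\Pr[E_d]=\frac{m!}{(m-a)!}\,(1-p)^{m-a}\prod_s\frac{p_s^{a_s}}{a_s!}=n^{-cH(x\|\nu_1)+o(1)}.$$
So the expected number of events $E_d$ that occur tends to infinity. Two drivers are both unmutated in a row with probability $(1-2/k)(1-r)^2\le(1-p)^2$. For $d\ne d'$, the multinomial formula then gives
$$\Pr[E_d\cap E_{d'}]\le(1-p)^{-2a}\Pr[E_d]^2=(1+o(1))\Pr[E_d]^2 .$$
By Chebyshev's inequality, w.h.p. some $E_d$ occurs.

Condition on the driver columns and fix such a $d$. W.h.p., for each $s$ in the support of $y$, there are $m_s=(\Pr[S=s]+o(1))m$ rows outside $\Gamma(d)$ with $S_i(\mathcal D)=s$. Put $b_s=\lfloor y_sm/k\rfloor$ and $b=\sum_sb_s$. Each passenger independently has the required properties with probability
$$q^b(1-q)^{m-b}\prod_s\binom{m_s}{b_s}=n^{-cH(y\|\nu_0)+o(1)}.$$
The number of such passengers is therefore binomial with mean $n^{\Omega(1)}$. □

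We can now prove the main result.

**Theorem 3.** *Consider either model, in regime (F) or (G). Let $f$ be a score with $f(1)\ne f(2)$, for example $f=w$.*

*(a) If $c>c(f)$, then w.h.p. $\mathcal D$ is the unique maximizer of $W_f$.*

*(b) If $c<c(f)$, then w.h.p. some $k$-set has strictly larger weight than $\mathcal D$.*

*Proof.* Part (a) follows from Lemma 1 with $\eta=1/k$ in (F), and from Lemmas 1 and 3 in (G). By Lemma 4, it remains to prove (b) in (G) when $c<c_{\rm near}(f)$.

**Case $\theta>0$.** Take $c'\in(c,c_{\rm near}(f))$. The sets $\{\tau:c'J_0(\tau)\le1\}$ and $\{\tau:c'J_1(\tau)\le\theta\}$ are closed and nonempty, and they cover $\mathbb R$. So they have a common point.

If $\partial f(1)>0$, then $J_0$ is finite everywhere, and hence continuous. If $\partial f(1)<0$, the same holds for $J_1$. Moving slightly from the common point, we obtain $\tau_0>\tau_1$ with $cJ_0(\tau_0)<1$ and $cJ_1(\tau_1)<\theta$.

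Let $\epsilon=(\tau_0-\tau_1)/3$. The function $t(\tau_0-\epsilon)-\Psi_0(t)$ is at most $J_0(\tau_0)-\epsilon t$, so it has a maximizer $t\ge0$. By the first-order condition, $y_s=\nu_0(s)e^{t\partial f(s)}$ satisfies
$$\sum_sy_s\,\partial f(s)=\Psi_0'(t)\ge\tau_0-\epsilon,\qquad H(y\|\nu_0)=t\Psi_0'(t)-\Psi_0(t)\le J_0(\tau_0).$$
In the same way, a sequence $x_s=\nu_1(s)e^{-t'\partial f(s)}$ satisfies $\sum_sx_s\partial f(s)\le\tau_1+\epsilon$ and $H(x\|\nu_1)\le J_1(\tau_1)$.

Truncate $x$ and $y$ at a large index. They then satisfy the hypotheses of Lemma 5, and $\sum_s(y_s-x_s)\partial f(s)>0$. Exchanging the genes $d$ and $g$ of that lemma increases the weight by
$$\frac mk\sum_s(y_s-x_s)\,\partial f(s)+O(1)>0 .$$

**Case $\theta=0$.** We show that $c_{\rm near}(f)\le c_{\rm far}(f)$, so that Lemma 4 applies. Let $\bar\tau=\Psi_1'(0)$, $F_0(t)=t\bar\tau-\Psi_0(t)$ and $J=J_0(\bar\tau)=\sup_{t\ge0}F_0(t)$. Taking $\tau$ slightly below $\bar\tau$ shows that $c_{\rm near}(f)\le1/J$. We may assume $J<\infty$, and it suffices to prove $\limsup_{\alpha\to0}I_f(\alpha)/\alpha\le J$.

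Expanding the binomial and Poisson laws in $\alpha$ gives $\mathbf E[f(S)-f(U)]=\alpha\bar\tau+O(\alpha^2)$. It also shows that the concave functions $F_\alpha(t)=I_f(\alpha,t)/\alpha$ converge to $F_0$, uniformly on bounded intervals. If $F_0(T)<0$ for some $T>0$, then for small $\alpha$ the supremum of $F_\alpha$ is attained in $[0,T]$, and we are done.

Otherwise $0\le F_0\le J$ on $[0,\infty)$. This forces $\partial f(s)\le0$ for all $s\ge1$, and $\bar\tau=0$. Hence $J=\lambda\Pr[\partial f(S)<0]$. Since $\partial f(1)<0$ and $\bar\tau=0$, we also have $\partial f(0)>0$. Keeping only the terms $Z=0$ and $Z=1$ in $\psi_t$ gives, for a constant $C$ and uniformly in $t\ge0$,
$$\begin{aligned}F_\alpha(t)&\le C\alpha t+\lambda-\alpha^{-1}\mathbf E\ln\big(1+\alpha\lambda e^{t\partial f(U)}\big)\\&\le J+o(1)+C\alpha t-e^{-\mu}\max\{0,\ t\,\partial f(0)+\ln(\alpha\lambda)\}.\end{aligned}$$
The second line keeps only the events $\partial f(U)=0$ and $U=0$, and uses $\Pr[U=0]\ge\alpha e^{-\mu}$. The supremum over $t$ of the last two terms is $O(\alpha\ln(1/\alpha))$, which tends to 0. □

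The score $f(s)=s$ gives the exact threshold for ranking single genes by mutation frequency. For the weight $W$ we obtain the following.

**Corollary 1.** *In (G), the threshold $c(w)$ is determined by*
$$\frac{I_w(\alpha,t)}{\alpha}=\lambda(1-e^{-t})-(1+\mu)t-e^{-(1-\alpha)\mu}\ln\Big(1-(1-e^{-2t})e^{-\alpha\lambda e^{-t}}\Big),$$
$$\Psi_0(t)=\lambda(e^{-t}-1),\qquad\Psi_1(t)=e^{-\mu}(e^t-1)+(1+\mu-e^{-\mu})(e^{-t}-1).$$
*In the D>P model, $c(w)$ is finite if and only if $\lambda<\ln2$. In the D=P model with $\lambda\ge2$,*
$$\lambda e^{2\lambda}/30\le c(w)\le2.4\,\lambda e^{2\lambda}.$$

*Proof.* The formulas follow from $\partial w(0)=1$, $\partial w(s)=-1$ for $s\ge1$, and $\Pr[U=0]=\alpha e^{-(1-\alpha)\mu}$.

In the D>P model, $\Psi_1'(0)-\Psi_0'(0)=2e^{-\lambda}-1$. So $c_{\rm near}(w)<\infty$ exactly when $\lambda<\ln2$. The expression for $I_w(\alpha,t)/\alpha$ is smooth for $\alpha\in[0,1]$ and $t$ near 0. At $t=0$ it vanishes and has derivative $2e^{-\lambda}-1$. Hence $c_{\rm far}(w)<\infty$ when $\lambda<\ln2$.

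In the D=P model, let $x=-\Psi_1'(0)=\lambda-2e^{1-\lambda}\in(0,\lambda)$. Then $c_{\rm near}(w)\ge1/J_0(-x)$, and
$$J_0(-x)=x\ln(x/\lambda)-x+\lambda\le(\lambda-x)^2/\lambda=4e^{2-2\lambda}/\lambda .$$
This gives the lower bound. The upper bound follows from Theorem 1(b) with $\delta=1/\ln n$, together with Theorem 3(b). □

### Finding driver pathways with the fewest patients

Let $Q_0$ be the law under which all entries are independent Bernoulli($q$) variables. The likelihood ratio, relative to $Q_0$, of a row with $s$ mutations in $\mathcal D$ is
$$\Lambda(s)=\frac{s\,r^{s-1}(1-r)^{k-s}}{k\,q^s(1-q)^{k-s}}\ \propto\ s\Big(\frac{r(1-q)}{q(1-r)}\Big)^s .$$
The base of the power tends to $\rho=1$ in the D>P model, and to $\rho=1-1/\lambda$ in the D=P model. We therefore consider
$$\ell(s)=\ln s+s\ln\rho,\qquad\ell(0)=-\infty .$$

Let $\kappa=\lim\mathbf E\ln\Lambda(S)$. In (F), $\kappa$ is the divergence of $1+\mathrm{Bin}(k-1,r)$ from $\mathrm{Bin}(k,q)$. In (G), it is the divergence of $1+\mathrm{Poi}(\mu)$ from $\mathrm{Poi}(\lambda)$. In (G) also define
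$$\chi(u)=u(1+\mu)+(1-u)\lambda-\sum_{s\ge1}\nu_1(s)^u\nu_0(s)^{1-u},\qquad c^*_{\rm near}=\inf_{0<u<1}\frac{1-u+u\theta}{\chi(u)} .$$
In (F) put $c^*_{\rm near}=0$. Finally, let
$$c^*=\max\{(1-\theta)/\kappa,\ c^*_{\rm near}\}.$$

**Theorem 4.** *Consider either model, in regime (F) or (G).*

*(a) If $c>c^*$, then w.h.p. $\mathcal D$ is the unique maximizer of $W_\ell$. In the D=P model this remains true when $\rho$ is replaced by $\hat\rho=1-1/(k\hat q)$, where $\hat q$ is the average entry of $A$.*

*(b) If $c<c^*$ and $\mathcal D$ is a uniformly random $k$-set, then every algorithm, even one that knows $q$, outputs $\mathcal D$ with probability $o(1)$.*

*Proof.* (a) First use the exact laws at finite $n$ and the function $f=\ln\Lambda$. Then $\mathbf E[\Lambda(U+Z)\mid U]$ is the likelihood ratio of the entries in $\mathcal D\setminus R$. So $I_f(j/k,1)$ is the divergence from $Q_0$ of all $k$ driver entries of a row, minus that of $k-j$ of them. By Fact 2, it is at least $\frac jk\mathbf E\ln\Lambda(S)$.

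Adding a constant to $f$ does not change $I_f$, so in the limit $I_\ell(\alpha,1)\ge\alpha\kappa$. Thus Lemma 1 applies to $\ell$ for every $\eta>0$. In (F) this covers all sets.

In (G), let $\ell_K$ agree with $\ell$ on $s\ge1$, with $\ell_K(0)=\ell(1)-K$. For $s\ge1$ we have $\partial\ell_K(s)=\ln(\nu_1(s)/\nu_0(s))$. Choose $u\in(0,1)$ with $c\chi(u)>1-u+u\theta$. For the score $\ell_K$, put
$$a_0=u\tau-\Psi_0(u)\le J_0(\tau),\qquad a_1=-(1-u)\tau-\Psi_1(u-1)\le J_1(\tau).$$
The sum $(1-u)a_0+ua_1$ does not depend on $\tau$, and it is at least $\chi(u)-e^{-(1-u)K}$. For a large constant $K$ this exceeds $(1-u+u\theta)/c$. Choose $\tau$ so that $ca_0$ is slightly above 1. Then $ca_1>\theta$. We have shown that
$$c>c^*_{\rm near}\ \Longrightarrow\ c>c_{\rm near}(\ell_K)\text{ for some constant }K.\tag{3}$$
Since $W_\ell\le W_{\ell_K}$, with equality at $\mathcal D$, Lemma 3 covers the sets not covered by Lemma 1.

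In both regimes, therefore, w.h.p. $W_\ell(\mathcal D)-W_\ell(M)=\Omega(j\ln n)$, uniformly over sets at distance $j\ge1$. In the D=P model, $\hat\rho\to\rho$ in probability, and w.h.p. every column has $O(\ln n)$ ones. Replacing $\rho$ by $\hat\rho$ changes the difference by only $o(j\ln n)$.

(b) Suppose first that $c(\kappa+\epsilon)<1-\theta$ for some $\epsilon>0$. W.h.p. the likelihood ratio of the whole matrix is at most $e^{m(\kappa+\epsilon)}$. So, for each fixed $\mathcal D$, any output $\hat{\mathcal D}$ satisfies
$$\Pr[\hat{\mathcal D}=\mathcal D]\le o(1)+e^{m(\kappa+\epsilon)}\,Q_0[\hat{\mathcal D}=\mathcal D].$$
The average of the right side over $\mathcal D$ is at most $o(1)+e^{m(\kappa+\epsilon)}/\binom nk=o(1)$.

Suppose next that $c<c^*_{\rm near}$. Then we are in (G), and $\theta>0$ because $\chi(1)=e^{-\mu}>0$. For $u\in[0,1]$, let $x^u_0=0$ and $x^u_s=\nu_1(s)^u\nu_0(s)^{1-u}$ for $s\ge1$. Then
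$$(1-u)H(x^u\|\nu_0)+uH(x^u\|\nu_1)=\chi(u)<(1-u+u\theta)/c .$$
Both divergences are continuous in $u$. So the sets $\{u:cH(x^u\|\nu_0)<1\}$ and $\{u:cH(x^u\|\nu_1)<\theta\}$ are open and cover $[0,1]$. The first contains 0 and the second contains 1, so they intersect.

Take $u$ in the intersection, and apply Lemma 5 with $x=y$ equal to a long truncation of $x^u$. Exchanging $d$ for any of the resulting passengers preserves the number of rows with each count, and hence the likelihood. So for some $\beta>0$, w.h.p. the posterior probability of $\mathcal D$ is at most $n^{-\beta}$. The probability that an output is correct and has posterior probability at most $n^{-\beta}$ is itself at most $n^{-\beta}$. This proves (b). □

Together with Corollary 1, the next result shows that $W$ can lose a factor exponential in $\lambda$.

**Corollary 2.** *In regime (G):*

*(a) in the D>P model with $\lambda\le\ln3$, we have $c^*_{\rm near}=\theta e^\lambda$, and so*
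$$c^*=\max\Big\{\frac{1-\theta}{\mathbf E\ln\big((1+\mathrm{Poi}(\lambda))/\lambda\big)},\ \theta e^{\lambda}\Big\};$$

*(b) in the D=P model, $c^*=O(\lambda^2)$ as $\lambda\to\infty$, uniformly in $\theta$.*

*Proof.* (a) Here $\kappa=\mathbf E\ln(S/\lambda)$, $\chi(u)=u+\lambda-\lambda\mathbf E(1+1/S)^u$ and $\lambda\mathbf E[1/S]=1-e^{-\lambda}$. For $0\le x\le1$, Taylor's theorem gives $(1+x)^u\ge1+ux-(1-u)x/2$. Hence
$$\chi(u)\le ue^{-\lambda}+(1-u)(1-e^{-\lambda})/2\le e^{-\lambda}.$$
So $c^*_{\rm near}\ge\theta e^\lambda$, and letting $u\to1$ gives equality.

(b) Let $P$ and $Q$ be the laws of $1+\mathrm{Poi}(\lambda-1)$ and $\mathrm{Poi}(\lambda)$. The function $(s-\lambda)^2/\lambda$ has bounded second moment under both, and its two means differ by $1/\lambda$. By the Cauchy–Schwarz inequality,
$$\lambda^{-2}\le O(1)\sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2\le O(\kappa).$$
Moreover,
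$$\chi(\tfrac12)=\tfrac12\sum_{s\ge0}\big(\sqrt{\nu_1(s)}-\sqrt{\nu_0(s)}\big)^2\ge\tfrac\lambda2\,\mathbf E\big(\sqrt{\rho(1+1/S)}-1\big)^2\ge\tfrac\mu2\operatorname{Var}\sqrt{1+1/S}.$$
By the central limit theorem, the events $S\le\lambda-\sqrt\lambda$ and $S\ge\lambda$ have probabilities bounded below. So the variance is $\Omega(\lambda^{-3})$, and $c^*_{\rm near}\le1/\chi(\frac12)=O(\lambda^2)$. □

### Finding driver pathways in nearly linear time

In the D>P model, exhaustive search can be avoided. Mutation frequencies locate most of the pathway, and the logarithmic weight corrects the rest.

**Algorithm 1 `LogRefine`**

**Input:** Mutation matrix $A$ and pathway size $k$.

**Output:** A set $M$ of $k$ genes.

```
f(0) ← −√(ln n);  f(s) ← ln s for s ≥ 1;
M ← the k most frequently mutated genes;
repeat ⌈log₂ k⌉ times
    compute G_x(M) = W_f(M ∪ x) − W_f(M \ x) for every gene x;
    M ← the k genes with largest G_x(M);
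return M;
```

Ties are broken arbitrarily. The algorithm does not use $q$, and it performs $O(mn\log k)$ arithmetic operations. Define
$$h=(1+\lambda)\ln(1+1/\lambda)-1,\qquad c_{\rm alg}=\max\{(1-\theta)/h,\ c^*_{\rm near}\}.$$

**Theorem 5.** *Consider the D>P model in regime (G). If $c>c_{\rm alg}$, then w.h.p. `LogRefine` returns $\mathcal D$. Moreover $c^*\le c_{\rm alg}\le2c^*$. We have $c_{\rm alg}=c^*$ whenever $\lambda\le\ln3$ and $\theta\ge1/(1+he^\lambda)$, and in particular whenever $\lambda\le1/4$ and $\theta\ge1/2$.*

*Proof.* Since $ch>1-\theta$, some $x\in(\lambda,1+\lambda)$ has $c\,(x\ln(x/\lambda)-x+\lambda)>1-\theta$. Call a passenger *misplaced* if it has at least $xm/k$ mutations, and a driver misplaced if it has fewer. By the Chernoff and Markov inequalities, for some $\beta>0$, w.h.p. at most $kn^{-\beta}$ genes are misplaced. Either all passengers in the initial set are misplaced, or all drivers outside it are. So the initial set is at distance at most $kn^{-\beta}$.

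Lowering $f(0)$ cannot decrease the gain of a driver at $\mathcal D$, and it does not change the gain of a passenger at $\mathcal D$. Hence, by (3), the conclusion of Lemma 3(i) holds for the score used by the algorithm. In particular, once $M=\mathcal D$ the set no longer changes. By Lemma 2 with $\eta=4n^{-\beta}$, w.h.p. $X(T)=O(|T|)$ for all $T$ with $|T|\le4kn^{-\beta}$.

Let $M$ be at distance $j$, with $1\le j\le kn^{-\beta}$. Suppose that the next set is at distance at least $j'=\lfloor j/2\rfloor+1$. Choose a set $R'$ of $j'$ drivers that it omits and a set $B'$ of $j'$ passengers that it includes. Let $T=(M\triangle\mathcal D)\cup R'\cup B'$, so that $|T|\le4j$.

For a gene of $T$, a row contributes differently to its gains at $M$ and at $\mathcal D$ only if that gene and another gene of $T$ are both mutated. The difference is then at most $\sqrt{\ln n}$. Hence
$$0\ge\sum_{d\in R'}G_d(M)-\sum_{g\in B'}G_g(M)\ge2\gamma j'\ln n-\sqrt{\ln n}\,X(T)\ge\gamma j\ln n-O(j\sqrt{\ln n}),$$
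which is false for large $n$. So each round at least halves the distance, and $\lceil\log_2k\rceil$ rounds reach $\mathcal D$.

Theorem 4(b) now gives $c_{\rm alg}\ge c^*$. By Jensen's inequality, $\kappa\le\ln(1+1/\lambda)$. This is at most $2h$, because $\ln(1+1/\lambda)\ge2/(1+2\lambda)$. Hence $c_{\rm alg}\le2c^*$.

If $\lambda\le\ln3$ and $\theta\ge1/(1+he^\lambda)$, then $(1-\theta)/h\le\theta e^\lambda=c^*_{\rm near}$ by Corollary 2, so $c_{\rm alg}=c^*$. Finally, $h$ is decreasing in $\lambda$ and exceeds 1 at $\lambda=1/4$. □

## Conclusions

In the models of [2], the number of patients needed for the pathway to have maximum weight is of order $k\ln n$ when passenger mutations are rare. In regimes (F) and (G) we determined the exact constant, both for the weight $W$ and for the best possible method. In the D>P model, the optimal constant is attained by maximizing $\sum_i\ln S_i(M)$, which, like $W$, does not involve the background mutation rate.

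Two computational questions remain. In the D>P model, we do not know whether a polynomial-time algorithm attains $c^*$ for all $\theta$ and $\lambda$. In the D=P model, our guarantees concern exact maximizers, and we give no algorithm that runs in time polynomial in $n$ and $k$ with $O(k\ln n)$ patients. It would also be useful to find the thresholds when passenger probabilities vary between genes.
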